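# Near-Optimal Regret for Time-varying Gaussian Process Bandits under Every Sequence of Evaluation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-varying Gaussian process bandit, the objective keeps drifting while each query is evaluated. Imamura et al. (2020) bounded the regret in terms of the sequence of evaluation times, but gave no lower bound, and their analysis fixes the sequence in advance. We determine the optimal expected regret of every fixed sequence up to logarithmic factors. The answer is an explicit function of the sequence, and one algorithm attains it without knowing any evaluation time beforehand. The result covers the squared exponential kernel and Matérn kernels of smoothness $\nu>1$, where the lower bound needs $\nu\ge2$ in dimension one. We also treat evaluation times that depend on the queries or on the objective. We find their worst-case regret, and show that for $1<\nu<2$ it is polynomially larger than that of any fixed sequence with the same total duration.

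## 1 Introduction

Suppose that we must repeatedly choose good inputs of a function that we see only through noisy evaluations. A Gaussian process (GP) prior makes this task tractable [16], and a time kernel with forgetting rate $\epsilon$ lets the function drift [6]. The drift between two observations then depends on how long the evaluation takes.

Imamura et al. [8] introduced non-constant evaluation times into this model. Their main theorem bounds the regret of an upper confidence bound rule for a fixed sequence of times. With $n$ rounds, total time $T$ and the squared exponential kernel, it gives $\tilde O(\sqrt n+n^{4/5}(\epsilon T)^{1/5})$ for equal times. It gives $\tilde O(\sqrt n)$ when a single evaluation takes all the time. They left a finer study of the sequence to future work.

An upper bound alone cannot show which sequences are hard. Moreover, evaluation times in applications often depend on the query or on the environment. This paper addresses both points.

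**Related Work:** For unit evaluation times and the squared exponential kernel, Bogunovic et al. [6] proved that the long-run regret per round is $\tilde O(\epsilon^{1/6})$ and $\Omega(\epsilon)$. The best upper bounds we know of are those of Mandl and Kekkonen [12]: $\tilde O(\epsilon^{1/4})$ for that kernel, and $\tilde O(\epsilon^{2\nu/(8\nu+3d)})$ for Matérn kernels with $\nu>2$. Bardou and Thiran study response times that grow with the data set [2] and general time kernels [3].

Several ideas used below come from other settings.

- The geometry of a GP sample near its maximum gives sharp bounds for static objectives [7, 9, 14].
- Our algorithm combines zooming [10], local polynomial approximation [11] and barycentric spanners [1].
- Near-ties drive the regret of Brownian bandits [15]. Our estimate for them is a continuous relative of the isolation lemma [13].
- The exponent $1/3$ occurs for strongly convex losses under a variation budget [4], and sums of square roots of phase lengths occur in switching bandits [17].

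**Contributions:** Section 3 gives an algorithm that uses each evaluation time only after observing it. Section 4 defines a complexity $\Psi_q$ of the sequence and proves that the optimal expected regret is $\tilde\Theta(\Psi_q)$ (Theorem 3). For unit times and $\nu\ge2$ this is $\epsilon^{1/3}$ per round in every dimension, which closes the gap between [6] and [12]. Theorem 4 treats evaluation times that are not fixed in advance.

## 2 Background

### 2.1 Problem Setting

Let $\mathcal D\subset[0,1]^d$ be compact with nonempty interior. Distances in $\mathbb R^d$ are taken in the maximum norm. In round $i=1,\dots,n$, with $n\ge2$, the agent chooses $x_i\in\mathcal D$. The evaluation takes time $t_i\ge0$ and ends at $\tau_i=t_1+\dots+t_i$. The agent then observes $t_i$ and $y_i=f(x_i,\tau_i)+z_i$, where the $z_i$ are independent $N(0,\sigma^2)$ and $\sigma>0$. As in [8], the regret is
$$r_i=\max_{x\in\mathcal D}f(x,\tau_i)-f(x_i,\tau_i),\qquad R_n=\sum_{i=1}^n r_i .$$

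A *clock* is any mechanism that generates the $t_i$. It may depend on the queries, on $f$ and on the noise. A *fixed sequence* is a deterministic clock.

### 2.2 Time-varying Gaussian Processes

The objective is a centered GP with kernel $k_{\rm space}\otimes k_{\rm time}$, and both factors equal one on the diagonal. The space kernel is Matérn with smoothness $\nu$, or squared exponential, which we denote by $\nu=\infty$. The main example of a time kernel is
$$k_{\rm time}(\tau,\tau')=(1-\epsilon)^{|\tau-\tau'|/2},\qquad 0<\epsilon\le 1/2. \tag{1}$$

We rescale time by writing $s_i=\epsilon\tau_i$, $s_0=0$ and $f_s=f(\cdot,s/\epsilon)$. Kernel (1) becomes $e^{-\lambda|s-s'|}$ with $\lambda\in[1/2,\log2]$. The gap function and the near-optimal sets are
$$g_s(x)=\max_{\mathcal D}f_s-f_s(x),\qquad \mathcal N_s(u)=\{x\in\mathcal D:g_s(x)\le u\}.$$

Fix $\ell\ge\log(2n)$ such that all the $s_i$ lie in a deterministic union $\mathbb T$ of at most $e^\ell$ intervals $[j,j+1)$ with integer $j$. For a fixed sequence, $\ell=\log(2n)$ suffices. For a clock with $\tau_n\le T$, it suffices that also $\ell\ge\log(1+\epsilon T)$.

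Constants $c,C$ depend only on $\mathcal D$, $k_{\rm space}$ and $\sigma$, and may change from line to line. We write $X\lesssim Y$ for $X\le C\ell^CY$. We write $X\asymp Y$ for equality up to constant factors.

## 3 Algorithm

The algorithm keeps nested sets of candidates, each with its own period of validity. During a time $\delta$, differences of $f$ within a set $A$ change by about $\sqrt\delta\operatorname{diam}A$. Comparisons within a small set therefore stay valid for longer.

Level $k$ has accuracy $\Delta_k=2^{-k}$. For a Matérn kernel, partition $[0,1]^d$ into *level-$k$ cells* of side $1/\lceil\Delta_k^{-1/\nu}\rceil$ and put $P=\lfloor\nu\rfloor$. For the squared exponential kernel, use one cell and put $P=\lceil\ell\rceil$. Let $\mathcal P$ be the space of polynomials of degree at most $P$ in each coordinate. Set
$$D=(P+1)^d,\qquad L=C_0\ell,\qquad \Lambda=50DL,$$
where $C_0$ is a large constant fixed in Lemma 6.

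Let $A$ be finite. In each cell $Q$ that meets $A$, choose a set $V_Q\subset A\cap Q$ of at most $D$ points such that
$$\pi(x)=\sum_{v\in V_Q}\lambda_v(x)\pi(v),\qquad |\lambda_v(x)|\le1\qquad(\pi\in\mathcal P,\ x\in A\cap Q). \tag{2}$$
To obtain $V_Q$, select among the evaluation functionals at points of $A\cap Q$ a basis of their span with maximal absolute determinant. Cramer's rule then gives (2) [1]. Taking $\pi=1$ shows that $\sum_v\lambda_v(x)=1$. Put $V=\bigcup_QV_Q$.

A *dyadic interval* is $[j2^{-l},(j+1)2^{-l})$ with integers $j,l\ge0$. Below, $s$ is the current rescaled time.

> **Algorithm 1: Zoom$(k,A,I)$.** While $s\in I$, repeat:
>
> 1. Let $J$ be the largest dyadic interval with $s\in J\subset I$ and $\sqrt{|J|}\operatorname{diam}A\le\Delta_k$.
> 2. Evaluate the points of $V$ in a fixed cyclic order, until $4^k$ cycles are complete or $s\notin J$.
> 3. If $s$ is still in $J$, let $\bar y(v)$ be the average observation at $v$ in step 2. Put $\hat f(x)=\sum_{v\in V_Q}\lambda_v(x)\bar y(v)$ on each $A\cap Q$, and
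> $$A'=\{x\in A:\hat f(x)\ge\max_A\hat f-12DL\Delta_k\}.$$
> Call Zoom$(k+1,A',J)$.

We run Zoom$(0,\mathcal D_0,[0,\infty))$, where $\mathcal D_0\subset\mathcal D$ is a finite $1/(2n)$-net, and halt just before query $n+1$. One pass through the loop is called a *level-$k$ test on $J$*.

## 4 Theoretical Analysis

For $p\ge1/2$, define the *evaluation time complexity*
$$\Psi_p=\sum_{i=1}^n w_i,\qquad w_i=\min_{1\le j\le i}\max\Big\{(i-j+1)^{-1/2},\ (s_i-s_j)^p\Big\}.$$
The first term in the maximum is the statistical error from using only rounds $j,\dots,i$. The second is the cost of the drift over those rounds. Always $n^{-1/2}\le w_i\le1$.

The space kernel enters through
$$\alpha=\min(\nu,2),\qquad q=\frac{\alpha}{2\alpha-2},\qquad \theta=\frac q{2q+1}=\frac{\alpha}{4\alpha-2}.$$
In particular, $q=1$ and $\theta=1/3$ when $\nu\ge2$. The next two lemmas evaluate the complexity. They are proved in Appendix B.

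**Lemma 1.** *Split the rounds into consecutive blocks. Let block $b$ have $M_b$ rounds, and let $\zeta_b$ be the minimum of $1$ and the range of its $s_i$. Then*
$$\Psi_p\le\sum_b\big(2\sqrt{M_b}+M_b\zeta_b^{\,p}\big),\qquad\text{and hence}\qquad \Psi_p\le2\sqrt n+3n(s_n/n)^{p/(2p+1)}.$$

**Lemma 2.** *(a) Split the rounds into $N$ equal consecutive groups. Suppose the first evaluation of each group takes time $T/N$ and the others take none. Then*
$$\Psi_q\asymp\min\big\{\sqrt{nN},\ \sqrt n+n(\epsilon T/n)^\theta\big\}.$$
*The uniform setting of [8] is the case $N=n$.*

*(b) If only one $t_i$ is nonzero, which is the extremely biased setting of [8], then $\Psi_q\asymp\sqrt n$.*

*(c) If $\epsilon t_i=i^{-a}$ with $a\ge0$, then $\Psi_q\asymp n^{\max(1/2,\,1-a\theta)}$, with constants depending on $a$.*

**Assumption 1.** (I) $1<\nu\le\infty$. (II) $1-k_{\rm time}(\tau,\tau')\le\epsilon|\tau-\tau'|$ for all $\tau,\tau'$.

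Part (I) says that sample paths are continuously differentiable in $x$. Part (II) is the condition used in [8], and kernel (1) satisfies it.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(I) With probability at least $1-e^{-2\ell}$, under any clock, Zoom satisfies $R_n\lesssim\Psi_{1/2}$. Here $\Psi_{1/2}$ is computed from the realized times.*

*(II) For every fixed sequence, Zoom satisfies $\mathbb ER_n\lesssim\Psi_q$.*

*(III) Let the time kernel be (1), and let $d\ge2$ or $\nu\ge2$. For every fixed sequence, every algorithm satisfies $\mathbb ER_n\gtrsim\Psi_q$, even if it knows the sequence in advance.*

The proof is in Appendix A. Parts (II) and (III) determine the optimal regret of each sequence up to a power of $\log n$.

Part (I) already implies the explicit bound of [8, Theorem 3] for these kernels, up to logarithms. For a partition into $N$ blocks, that bound has order
$$\Big[\beta_nn\Big(N\gamma_M+\sum_bM_b\,\phi\big(\sigma^{-2}\sqrt{U_b/M_b}\big)\Big)\Big]^{1/2},\qquad U_b=\sum_{i,j\in b}\min(1,|s_i-s_j|^2).$$
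Here $\beta_n$ is logarithmic, $\gamma_M\ge c$ is the spatial information gain, and $\phi(x)\ge\min(x,1)$. Every time in block $b$ is at distance at least $\zeta_b/2$ from one end of the block, so $U_b\ge M_b\zeta_b^2/4$. By Cauchy–Schwarz and Lemma 1, the display is at least
$$c\sum_b\big(\sqrt{M_b}+M_b\sqrt{\zeta_b}\big)\ge c\Psi_{1/2}.$$
Thus (I) removes the factor $\gamma_M$, which is polynomial for Matérn kernels. Part (II) then at least doubles the exponent of the drift.

For $t_i=1$ and $n\ge1/\epsilon$, the optimal regret per round is $\tilde\Theta(\epsilon^\theta)$ under the conditions of (III). Restarting Zoom every $\lceil1/\epsilon\rceil$ rounds makes the logarithms in the upper bound depend on $\epsilon$ alone, as in [12].

The next theorem concerns general clocks. A clock is *non-anticipating* if each $\tau_i$ is a stopping time for the process $f(\cdot,\tau)$.

**Theorem 4.** *Suppose Assumption 1 holds. In (II) and (IV), let the time kernel be (1).*

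*(I) Under every clock with $\tau_n\le T$, Zoom satisfies $\mathbb ER_n\lesssim\sqrt n+n^{2/3}(\epsilon T)^{1/3}$.*

*(II) Let $1\le\epsilon T\le n$. For every $d$ and $\nu$, there is a non-anticipating clock with $\tau_n\le T$ under which every algorithm satisfies $\mathbb ER_n\gtrsim n^{2/3}(\epsilon T)^{1/3}$.*

*(III) Let $0<\epsilon t\le1$. Under every clock with $t\le t_i\le\kappa t$, Zoom satisfies $\mathbb ER_n\lesssim\kappa\big(\sqrt n+n(\epsilon t)^\theta\big)$.*

*(IV) Fix a ball $B\subset\mathcal D$, on which constants may now depend. Suppose $\epsilon t_i\le1/(C\ell^C)$ always, for a large enough $C$, and $t_i\le t$ whenever $x_i\in B$. Then Zoom satisfies $\mathbb ER_n\lesssim n^{2/3}+n(\epsilon t)^{1/3}$.*

The proof is in Appendix C.

For $1<\nu<2$ we have $\theta>1/3$, so a clock that reacts to the objective can be harder than every fixed sequence. For example, take $\nu=3/2$ and $\epsilon T=1$. Every fixed sequence allows regret $\tilde O(n^{5/8})$, while the clock in (II) forces order $n^{2/3}$. That clock spends its evaluations when two distant points are nearly tied. Part (III) shows that such a separation needs very unequal evaluation times.

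Parts (III) and (IV) apply to an unknown query-dependent time $t(x)$, which is the model that motivated [8]. In (IV), the term linear in $n$ depends only on the evaluation time in one fast region. The algorithm does not need to know where that region is.

## 5 Conclusion

The complexity $\Psi_q$ describes how a fixed sequence of evaluation times affects the optimal regret. The same algorithm is near-optimal against general clocks when $1\le\epsilon T\le n$.

For $d=1$ and $1<\nu<2$, our upper bound for fixed sequences holds, but we do not claim that it is tight. The powers of the logarithms are not optimized and may depend on $d$ and $\nu$. Our upper bounds concern Zoom, which we have not tested numerically. Whether the acquisition rules of [8] attain the same rates is left open.

## A Proof of Theorem 3

Level $k\ge1$ is reached only after at least $4^{k-1}$ rounds. We therefore need only $k\le K=1+\lfloor\log_4n\rfloor$. Note that $\Delta_K<n^{-1/2}$ and $\Delta_K^2/2\ge e^{-2\ell}$.

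### A.1 Sample Paths

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k_{\rm space}$. A Matérn kernel has spectral density $\asymp(1+|\xi|^2)^{-\nu-d/2}$, so its RKHS is the Sobolev space of order $\nu+d/2$. We use Gaussian concentration, Dudley's entropy bound and the Gaussian support theorem [5], together with the following facts.

**(F1) Splitting.** Suppose $\|\sum_ja_j\psi_j\|_{\mathcal H}^2\le\sum_ja_j^2$ for all real $a_j$. Then $k_{\rm space}-\sum_j\psi_j\otimes\psi_j$ is positive semidefinite. So $f_s$ has the law of $F+\sum_jZ_j\psi_j$, where the $Z_j$ are independent standard normal variables and $F$ is an independent centered GP.

**(F2) Support.** Every uniform neighborhood of an element of $\mathcal H$ has positive probability. Apply this to $k_{\rm space}(\cdot,x_0)$, where $x_0$ is the center of a ball $B\subset\mathcal D$. We obtain $c_0,p_0\in(0,1)$, depending on $B$, with $\Pr(\mathcal N_s(3c_0)\subset B)\ge p_0$.

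**(F3) Matérn bumps.** Tile space by closed cubes $Q$ of side $h\le1$, and keep those that meet $\mathcal D$. Let $Q^+$ be the concentric open cube of side $3h$. Let the $\psi_Q$ be rescaled translates of one smooth function, equal to one on $Q$ and supported in $Q^+$. The cubes fall into $3^d$ classes, and within a class the sets $Q^+$ are disjoint.

Within a class, the squared Sobolev norm of $\sum a_Q\psi_Q$ of any integer order $m\ge0$ is at most $C_mh^{d-2m}\sum a_Q^2$. Interpolation gives $\|\sum a_Q\psi_Q\|^2_{\mathcal H}\le Ch^{-2\nu}\sum a_Q^2$. Hence (F1) applies to the functions $\mu\psi_Q$, where $\mu=ch^\nu$.

**(F4) Hazard rate.** The standard normal density at $z$ is at most $(1+\max(z,0))\Pr(Z\ge z)$.

We first show that near-optimal sets rarely have large diameter.

**Lemma 5.** *For fixed $s$, $u\ge e^{-\ell}$ and $H>0$,*
$$\Pr\big(\operatorname{diam}\mathcal N_s(u)\ge H\big)\le C\sqrt\ell\,uH^{-\alpha}.$$

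*Proof.* We may assume $u\le H^\alpha\le1$.

*Case $\alpha=2$.* There are at most $d+1$ unit vectors $\psi_j\in\mathcal H$ with $\max_j|\psi_j(x)-\psi_j(y)|\ge c|x-y|$ on $[0,1]^d$. For a Matérn kernel, normalize the coordinate functions times a smooth cutoff. For the squared exponential kernel, normalize $k_{\rm space}(x,0)$ and its products with the coordinate functions.

Fix one such $\psi$ and write $f_s=F+Z\psi$. The function $M(z)=\max_{\mathcal D}(F+z\psi)$ is convex and $1$-Lipschitz. Its second difference
$$M(z+a)+M(z-a)-2M(z)$$
is therefore nonnegative, with integral over $z$ at most $2a^2$.

Suppose $x,y\in\mathcal N_s(u)$ satisfy $\psi(x)-\psi(y)\ge cH$. Then the second difference at $Z$ is at least $acH-2u$, which equals $u$ for $a=3u/(cH)$. By Markov's inequality, given $F$, this has probability at most $2a^2/u\le Cu/H^2$. A union bound over $\psi$ finishes the case.

*Case $\alpha=\nu<2$.* Use (F3) with $h=H/4$, and put
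$$X_Q=\max_{Q\cap\mathcal D}f_s-\max_{\mathcal D\setminus Q^+}f_s .$$
If the diameter is at least $H$, some point of $\mathcal N_s(u)$ is at distance at least $H/2$ from a given maximizer. The cube containing that maximizer then has $0\le X_Q\le u$.

By (F1), $X_Q=a_Q+\mu Z$ with $a_Q$ independent of $Z$. By (F4), for $b>0$,
$$\Pr(0\le X_Q\le u)\le(1+b)\frac u\mu\Pr(X_Q>0)+\Pr(Z>b).$$
If $X_Q>0$, then $Q^+$ contains every maximizer. Hence $\sum_Q\Pr(X_Q>0)\le3^d$. There are at most $Ce^{d\ell}$ cubes, so for $b=C\sqrt\ell$ the terms $\Pr(Z>b)$ sum to at most $e^{-\ell}\le u$. ∎

We next collect the properties that hold with high probability. On $[0,1]^d$, let $\|u\|_{C^1}=\sup|u|+\sup\sum_j|\partial_ju|$. Put $\omega(h)=h^{\alpha-1}\log(e/h)$.

**Lemma 6.** *If $C_0$ is large enough, there is an event $\mathcal E$ of probability at least $1-e^{-2\ell}$, determined by $f$ and the noise, on which the following hold for all $s,s'\in\mathbb T$ and $k\le K$.*

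- *(E1) $\|f_s\|_{C^1}\le L$ and $\|f_s-f_{s'}\|_{C^1}\le L\max(|s-s'|^{1/2},e^{-\ell})$.*
- *(E2) $|\nabla f_s(x)-\nabla f_s(y)|\le L\omega(h)$ whenever $|x-y|\le h\le1$.*
- *(E3) On each level-$k$ cell, $f_s$ is uniformly within $L\Delta_k$ of an element of $\mathcal P$.*
- *(E4) If $s$ is a multiple of $\Delta_K^2/2$, then $\mathcal N_s(\Lambda\Delta_k)$ meets $\lesssim1$ level-$k$ cells.*
- *(E5) $|\sum_{i\in G}z_i|\le L\sqrt{|G|}$ for every arithmetic progression $G\subset\{1,\dots,n\}$.*

*Moreover, any event of probability at most $2e^{-2\ell}$ contributes $\lesssim1$ to $\mathbb ER_n$.*

*Proof.* Each estimate below fails with probability $O(e^{-C_1\ell})$, where $C_1$ is as large as we wish. We use only $e^{O(\ell)}$ estimates, so a union bound suffices. Property (E5) is a Gaussian tail bound for at most $n^3$ progressions.

*Chaining in time.* Let $\mathsf N$ be a lower semicontinuous seminorm on $C^1$ with $\mathbb E\,\mathsf N(f_0)\le a$. Gaussian concentration gives $\Pr(\mathsf N(f_0)>av)\le2e^{-cv^2}$. By Assumption 1(II), $f_s-f_{s'}$ has the law of $f_0$ times a scalar that is at most $\sqrt{2|s-s'|}$. In particular, we may take $s\mapsto f_s$ continuous in $C^1$.

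By a union bound, $\mathsf N(f_j)\le Ca\sqrt\ell$ at all integers $j\in\mathbb T$. Likewise, for all $l$, the increment over every dyadic interval of length $2^{-l}$ in $\mathbb T$ has seminorm at most $Ca\sqrt{(\ell+l)2^{-l}}$. Summing along dyadic expansions gives
$$\mathsf N(f_s)\le Ca\sqrt\ell,\qquad \mathsf N(f_s-f_{s'})\le Ca\sqrt\ell\max(|s-s'|^{1/2},e^{-\ell}).$$
The same tail bounds give $\mathbb E\sup_{s\in\mathbb T}\|f_s\|_\infty^2\lesssim1$. Since $R_n\le2n\sup_{s\in\mathbb T}\|f_s\|_\infty$, Cauchy–Schwarz proves the last assertion of the lemma.

*Properties (E1) and (E2).* The spectral density gives
$$\mathbb E|\nabla f_0(x)-\nabla f_0(y)|^2\le Ch^{2\alpha-2}\log(e/h)\qquad(|x-y|\le h).$$
By Dudley's modulus of continuity, the $C^1$ norm and the seminorm implicit in (E2) are finite almost surely. They therefore have finite mean, and chaining applies.

*Property (E3).* It suffices to show that the distance from $f_0$ to $\mathcal P$ on a cell has mean at most $C\Delta_k$.

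For a Matérn kernel, rescale a cell of side $h$ to the unit cube and subtract the tensor Lagrange interpolant at fixed nodes. For the function $e^{\mathrm ih\xi\cdot x}$, the remainder has Lipschitz constant at most $C\min(|h\xi|^{P+1},|h\xi|)$. Because $1<\nu<P+1$, the square of this bound integrates against the spectral density to at most $Ch^{2\nu}$. Dudley's bound gives a mean remainder of at most $Ch^\nu\le C\Delta_k$.

For the squared exponential kernel, the Taylor coefficient with multi-index $\beta$ has standard deviation at most $C^{|\beta|}/\sqrt{\beta!}$. Summing over total degrees $|\beta|>P$ gives at most $Ce^{-P}\le C\Delta_k$.

*Property (E4).* Only Matérn kernels need a proof. Put $u=\Lambda\Delta_k$ and $b=C\sqrt\ell$, and choose $h$ in (F3) so that $\mu=bu$. If this requires $h>1$, there are $\lesssim1$ cells in total. Otherwise each cube meets $\lesssim1$ cells. It remains to show that in each class only $O(\ell)$ cubes meet $\mathcal N_s(u)$.

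Fix a class with more than $C_1\ell$ cubes, apply (F1), and condition on $F$. The variables
$$Y_Q=\mu^{-1}\max_{Q\cap\mathcal D}f_s=a_Q+Z_Q$$
are independent, and the $a_Q$ are now deterministic. Choose $y$ with $\sum_Q\Pr(Y_Q\ge y)=C_1\ell$. Except with probability $2e^{-C_1\ell}$, some $Y_Q$ is at least $y$ and all $Z_Q$ are at most $b$.

In that case, a cube that meets $\mathcal N_s(u)$ satisfies $Y_Q\ge y-1/b$ and $y-1/b-a_Q\le b$. The second condition is deterministic. For cubes that satisfy it, (F4) gives
$$\Pr(Y_Q\ge y-1/b)\le e^3\Pr(Y_Q\ge y).$$
By Chernoff's bound, at most $2e^3C_1\ell$ cubes satisfy both conditions, except with probability $e^{-C_1\ell}$. ∎

### A.2 Upper Bounds

The candidate sets remain correct throughout their intervals, whatever the clock does.

**Lemma 7.** *On $\mathcal E$, for every call Zoom$(k,A,I)$ and every $s\in I\cap\mathbb T$, the set $A$ contains all maximizers of $f_s$ over $\mathcal D_0$, and $A\subset\mathcal N_s(\Lambda\Delta_k)$.*

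*Proof.* For $k=0$ this follows from (E1). Suppose it holds for a level-$k$ call. Consider a test on $J$ that completes its $m=4^k$ cycles within $J$, and fix $s\in J$.

Let cycle $j$ run from time $u_{j-1}$ to time $u_j$. In $\bar y(v)$, replace the time of the observation in cycle $j$ by $u_j$. By (E1) and Cauchy–Schwarz, the change is at most
$$\frac Lm\sum_{j=1}^m\big(\sqrt{u_j-u_{j-1}}+e^{-\ell}\big)\le L(m^{-1/2}+e^{-\ell})\le2L\Delta_k .$$
The oscillation of $f_{u_j}-f_s$ on $A$ is at most $L\sqrt{|J|}\operatorname{diam}A\le L\Delta_k$. The rounds that query $v$ form an arithmetic progression, so the averaged noise is at most $L\Delta_k$ by (E5). Hence there is a number $b_s$ with
$$|\bar y(v)-f_s(v)-b_s|\le4L\Delta_k\qquad(v\in V).$$

By (2) and (E3), on all of $A$,
$$|\hat f-f_s-b_s|\le4DL\Delta_k+(D+1)L\Delta_k\le6DL\Delta_k .$$
Every maximizer over $\mathcal D_0$ therefore survives. Every survivor has gap at most $24DL\Delta_k+L/(2n)\le\Lambda\Delta_{k+1}$. ∎

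Call a dyadic interval $J\subset\mathbb T$ with left endpoint $a$ *$k$-critical* if $|J|=1$, or if
$$\sqrt{2|J|}\,\operatorname{diam}\mathcal N_a(\Lambda\Delta_j)>\Delta_j\quad\text{for some }j\le k.$$
Let $\mathcal C_k$ be the set of $k$-critical intervals. It depends on $f$ alone, and its members have length at least $\Delta_k^2$. Put $N_J=\#\{i\ge1:s_i\in J\}$.

**Lemma 8.** *On $\mathcal E$, under any clock,*
$$R_n\lesssim\sum_{k=0}^K\sum_{J\in\mathcal C_k}\min\big(\Delta_kN_J,\ 1/\Delta_k\big). \tag{3}$$

*Proof.* We first check that every level-$k$ test is on an interval in $\mathcal C_k$. This is clear if $|J|=1$, and it follows by induction if $J=I$. Otherwise the maximality of $J$ gives $\sqrt{2|J|}\operatorname{diam}A>\Delta_k$, and Lemma 7 applies at the left endpoint of $J$.

Distinct level-$k$ tests have disjoint intervals. By Lemma 7 and (E4), $|V|\lesssim1$. So step 2 of a level-$k$ test makes $\lesssim4^k$ queries.

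Suppose round $i$ is issued at level $k$, while the tests in progress have intervals $J_0\supset\dots\supset J_k$. We charge the round to a test as follows.

- If $s_i\in J_k$, then $r_i\le\Lambda\Delta_k$. Charge the round to the test that issued it.
- Otherwise let $j$ be the smallest index with $s_i\notin J_j$. The level-$j$ call is still valid at $s_i$, and its set contains $x_i$, so $r_i\le\Lambda\Delta_j$. This call now opens a test on an interval containing $s_i$. Charge the round to that test.

Each test receives at most one charge of the second kind. Thus a level-$k$ test on $J$ is charged $\lesssim\min(N_J,4^k)$ rounds, each with regret at most $\Lambda\Delta_k$. ∎

To compare (3) with $\Psi_p$, define
$$\Sigma(u,\delta)=\sum_J\min(uN_J,1/u),$$
where $J$ ranges over the intervals $[j\delta,(j+1)\delta)$.

**Lemma 9.** *For $0<u\le1$ and $\delta>0$, $\ \Sigma(u,\delta)\le C_p\max(1,u^{1/p}/\delta)^{1/2}\,\Psi_p$.*

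*Proof.* First let $\delta\ge u^{1/p}$. For $J=[a,a+\delta)$, we claim that
$$\sum_{i:\ a-C_p\delta\le s_i<a+\delta}w_i\ \ge\ \tfrac12\min(uN_J,1/u).$$
This is clear if every round in $J$ has $w_i\ge u$.

Otherwise start from a round $i$ in $J$ with $w_i<u$. The block $j,\dots,i$ that attains $w_i$ has at least $w_i^{-2}$ rounds and spans time at most $w_i^{1/p}$. If it contains a round $i'$ with $w_{i'}<w_i/2$, move to $i'$ and repeat.

This process stops at a block whose weights sum to at least $w_i^{-2}\cdot w_i/2\ge1/(2u)$. The total time traveled backward is at most $\sum_{l\ge0}(2^{-l}u)^{1/p}\le C_p\delta$. This proves the claim. Summing it over $J$ counts each round a bounded number of times.

If $\delta<u^{1/p}$, merge the intervals in groups of $b=\lceil u^{1/p}/\delta\rceil$. This gives $\Sigma(u,\delta)\le\sqrt b\,\Sigma(u/\sqrt b,b\delta)$, and the first case applies. ∎

**Lemma 10.** *Let $k\le K$.*

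*(a) For any fixed sequence, of any length, and $0<u\le\Delta_k$,*
$$\mathbb E\sum_{J\in\mathcal C_k}\min(uN_J,1/u)\lesssim\Psi_q .$$

*(b) The expected number of intervals in $\mathcal C_k$ that meet $[0,S]$ is $\lesssim1+S/\Delta_k$.*

*Proof.* Only $2k+1$ lengths $\delta\in[\Delta_k^2,1]$ occur. For $|J|=\delta$, Lemma 5 gives
$$\Pr(J\in\mathcal C_k)\lesssim\sum_{j\le k}\Delta_j^{1-\alpha}\delta^{\alpha/2}\lesssim\big(\delta/\Delta_k^{1/q}\big)^{\alpha/2}=\Delta_k\big(\delta/\Delta_k^2\big)^{\alpha/2}\le\delta/\Delta_k .$$

For (a), put $x=\delta/\Delta_k^{1/q}$. The counts $N_J$ are deterministic. By Lemma 9, the length $\delta$ contributes
$$\lesssim\min(1,x^{\alpha/2})\max(1,x^{-1/2})\,\Psi_q\le\Psi_q .$$
For (b), it contributes $\lesssim(1+S/\delta)\min(1,\delta/\Delta_k)\le1+S/\Delta_k$. ∎

*Proof of Theorem 3(I) and (II).* The right side of (3) is at most the sum of $\Sigma(\Delta_k,\delta)$ over $k\le K$ and dyadic $\delta\in[\Delta_k^2,1]$. Lemma 9 with $p=1/2$ proves (I). For (II), take expectations in (3) and use Lemma 10(a). The complement of $\mathcal E$ is handled by Lemma 6. ∎

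### A.3 Lower Bound

We now prove (III). The idea is that the agent cannot know the gradient at its own query, and a nonzero gradient forces regret.

Take the weights $w_i$ with $p=q$. Since $\Delta_K<w_i\le1$, there is a level $k\le K$ such that
$$\Delta|\mathcal I|\gtrsim\Psi_q,\qquad\text{where }\Delta=\Delta_k,\quad\mathcal I=\{i:w_i\ge\Delta\}. \tag{4}$$
It suffices to show $\mathbb ER_n\gtrsim\Delta|\mathcal I|$. Put $\delta=\Delta^{1/q}$ and $H=\Delta^{1/\alpha}$, so that $\sqrt\delta=H^{\alpha-1}=\Delta/H$. The definition of $w_i$ gives
$$i\in\mathcal I,\quad j\le i,\quad s_i-s_j<\delta\quad\Longrightarrow\quad i-j+1\le\Delta^{-2}. \tag{5}$$

Condition on the first $i-1$ observations and the algorithm's random seed. Then $x_i$ is determined and $f$ is a GP. Let $\sigma_i^2$ be the conditional variance of $\partial_1f_{s_i}(x_i)$. For any nonzero $U$ in the RKHS of the joint kernel,
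$$\sigma_i^2\ge\frac{(\partial_1U(x_i,s_i))^2}{\|U\|^2+\sigma^{-2}\sum_{j<i}U(x_j,s_j)^2}. \tag{6}$$
This is Cauchy–Schwarz, because the denominator is the squared norm of $U$ in the RKHS of the posterior kernel.

The squared RKHS norm of the time kernel is $(2\lambda)^{-1}\int(\dot\chi^2+\lambda^2\chi^2)$. So for $a\le1$, the tent function $\chi_a(s)=\max(0,1-|s|/a)$ has squared norm at most $C/a$.

Fix a closed ball $B$ in the interior of $\mathcal D$, with $c_0,p_0$ from (F2). Let $x_i^*$ be a maximizer of $f_{s_i}$, chosen as a function of $f_{s_i}$. Let $G_i$ be the event that $\mathcal E$ holds and

- (a) $\mathcal N_{s_i}(c_0)\subset B$;
- (b) $|x-x_i^*|^\alpha\le C\ell^2\,(g_{s_i}(x)+\Delta)$ for all $x\in\mathcal D$;
- (c) $|\partial_1f_{s_i}(x_i)|\ge p_0\sigma_i/4$.

Condition (a) has probability at least $p_0$. Each of the other three conditions fails with probability at most $p_0/4$. For $\mathcal E$, enlarge $\ell$ by a constant if necessary. For (b), apply Lemma 5 with $u=\Delta_0,\dots,\Delta_k$ and take $C$ large. For (c), use the bound on the conditional Gaussian density. Hence $\Pr(G_i)\ge p_0/4$.

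We claim that
$$\text{on }G_i,\qquad\sigma_i^2\gtrsim\delta\ \Longrightarrow\ r_i\gtrsim\Delta. \tag{7}$$
If $x_i\notin B$, then $r_i>c_0$ by (a). Otherwise (c) gives $|\partial_1f_{s_i}(x_i)|\ge\gamma$, where $\gamma=\sqrt\delta/(C\ell^C)$. Move uphill along the first axis by $h=(\gamma/(C'\ell^2))^{1/(\alpha-1)}$. For large $C'$, the new point lies in $\mathcal D$ and $L\omega(h)\le\gamma/2$. By (E2), $r_i\ge\gamma h/2\gtrsim\delta^q=\Delta$.

**Case 1: $\nu\ge2$.** Here $\alpha=2$ and $\delta=\Delta$. For $i\in\mathcal I$, let $\mathcal W_i=\{j\le i:s_i-s_j<\Delta\}$.

Let $\psi$ be the derivative of $k_{\rm space}(\cdot,y)$ in the first coordinate of $y$, taken at $y=x_i$. It is $C$-Lipschitz and vanishes at $x_i$. Also $\partial_1\psi(x_i)=\|\psi\|_{\mathcal H}^2$ is a positive constant. With $U(x,s)=\psi(x)\chi_\Delta(s-s_i)$, inequality (6) gives
$$\sigma_i^2\ge c\Big(\Delta^{-1}+\sum_{j\in\mathcal W_i}|x_j-x_i|^2\Big)^{-1}.$$

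On $G_i$, condition (b) and (E1) give, for $j\in\mathcal W_i$,
$$|x_j-x_i^*|^2\lesssim r_j+\sqrt\Delta\,|x_j-x_i^*|+\Delta,\qquad\text{and so}\qquad|x_j-x_i^*|^2\lesssim r_j+\Delta .$$
Put $W_i=r_i+\Delta^2\sum_{j\in\mathcal W_i}r_j$. Since $|\mathcal W_i|\le\Delta^{-2}$ by (5),
$$\sum_{j\in\mathcal W_i}|x_j-x_i|^2\lesssim\Delta^{-2}(W_i+\Delta).$$

If $W_i\le\Delta$, then $\sigma_i^2\gtrsim\Delta$ and (7) applies. So $W_i\gtrsim\Delta$ on $G_i$ in either case. By (5), each $j$ lies in at most $\Delta^{-2}$ of the sets $\mathcal W_i$. Therefore
$$2\,\mathbb ER_n\ge\sum_{i\in\mathcal I}\mathbb EW_i\gtrsim\Delta|\mathcal I| .$$

**Case 2: $1<\nu<2$ and $d\ge2$.** We show that the maximizer often lies where few queries have been made. We may assume $\mathbb ER_n\le\Delta|\mathcal I|$.

A *box* is the product of a level-$k$ cell, whose side lies in $[H/2,H]$, and a unit dyadic interval. Put $m=\Gamma\Delta^{-2}$, where $\Gamma\ge1$ is chosen in Step 3. A box is *heavy* if it contains more than $m$ of the pairs $(x_j,s_j)$. Let $Y$ be the number of heavy boxes. Until $\Gamma$ is chosen, implied factors do not depend on it.

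*Step 1: there are few heavy boxes.* At most $2R_n/(\Delta m)$ boxes contain $m/2$ or more rounds with $r_j>\Delta$.

Now take a round with $r_j\le\Delta$, on $\mathcal E$. Let $J'$ be the largest dyadic interval containing $s_j$ that is not $k$-critical, and let $a$ be its left endpoint. Then $|J'|\ge\Delta^2/2$, and the parent $J$ of $J'$ lies in $\mathcal C_k$. Assign the round to $J$.

We have $x_j\in\mathcal N_a(\Lambda\Delta_0)=\mathcal D$. If $x_j\in\mathcal N_a(\Lambda\Delta_l)$ with $l<k$, then (E1) and the non-criticality of $J'$ give
$$g_a(x_j)\le r_j+L\sqrt{|J'|}\operatorname{diam}\mathcal N_a(\Lambda\Delta_l)\le\Delta+L\Delta_l\le\Lambda\Delta_{l+1}.$$
By induction, $x_j\in\mathcal N_a(\Lambda\Delta)$. By (E4), the rounds assigned to one $J$ therefore occupy $\lesssim1$ boxes.

Since $x\mapsto\min(1,2x/m)$ is subadditive, the number of boxes with $m/2$ or more such rounds is $\lesssim\sum_{J\in\mathcal C_k}\min(1,N_J/m)$. Lemma 10(a) with $u=m^{-1/2}$, together with (4), yields
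$$\mathbb E[Y1_{\mathcal E}]\lesssim\frac{|\mathcal I|}m+\frac{\Psi_q}{\sqrt m}\lesssim\Gamma^{-1/2}\Delta^2|\mathcal I|. \tag{8}$$

*Step 2: the maximizers are spread out.* For a box $b$, let $n_b$ count the $i\in\mathcal I$ with $x_i^*\in B$ and $(x_i^*,s_i)\in b$. Suppose $i$ and $j$ are counted in the same box. Then $|s_i-s_j|\le1$ and $\nabla f_{s_i}(x_i^*)=0$. On $\mathcal E$, property (E2) gives
$$|\nabla f_{s_i}(x_j^*)|\le L\omega(H)\lesssim\sqrt\delta .$$

Given $f_{s_j}$, this gradient is Gaussian with covariance at least $c|s_i-s_j|$ times the identity. Since $d\ge2$, the inequality has probability $\lesssim\min(1,\delta/|s_i-s_j|)$. By (5), a half-open interval of length $\delta$ contains at most $\Delta^{-2}$ rounds of $\mathcal I$. Summing the resulting harmonic series gives
$$\mathbb E\Big[1_{\mathcal E}\sum_bn_b^2\Big]\lesssim\Delta^{-2}|\mathcal I|. \tag{9}$$

*Step 3: conclusion.* Call $i\in\mathcal I$ *covered* if $G_i$ holds, $r_i\le\Delta$, and some heavy box lies within distance $H$ of $x_i$ and within time $1$ of $s_i$.

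By (b), the pairs $(x_i^*,s_i)$ of all covered rounds lie in $\lesssim Y$ boxes. By Cauchy–Schwarz, the number of covered rounds is $\lesssim1_{\mathcal E}(Y\sum_bn_b^2)^{1/2}$. By (8) and (9), its expectation is $\lesssim\Gamma^{-1/4}|\mathcal I|$. Choose $\Gamma=C\ell^C$ so that this expectation is at most $p_0|\mathcal I|/8$.

Suppose $G_i$ holds and $i$ is not covered. If $r_i\le\Delta$, then at most $Cm$ queries lie within distance $H$ and time $1$ of $(x_i,s_i)$. Fix a smooth $\psi$ supported in $[-1,1]^d$ with $\partial_1\psi(0)=1$, and put
$$U(x,s)=\Delta\,\psi\big((x-x_i)/H\big)\,\chi_1(s-s_i).$$
The scaling in (F3) gives $\|U\|\le C$. By (6), $\sigma_i^2\ge c\delta/(1+\Delta^2m)\gtrsim\delta$, so (7) gives $r_i\gtrsim\Delta$. The same conclusion is trivial if $r_i>\Delta$.

The expected number of such rounds is at least $p_0|\mathcal I|/8$. Hence $\mathbb ER_n\gtrsim\Delta|\mathcal I|$. ∎

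## B Proof of Lemmas 1 and 2

*Proof of Lemma 1.* In the definition of $w_i$, take $j$ to be the first round of the block containing $i$. Since also $w_i\le1$, we get $w_i\le(i-j+1)^{-1/2}+\zeta_b^p$. Summing proves the first bound.

Cutting time into intervals of length $\delta$ gives at most $1+s_n/\delta$ blocks. Hence $\Psi_p\le2\sqrt{n(1+s_n/\delta)}+n\delta^p$. Take $\delta=(s_n/n)^{1/(2p+1)}$, or use one block if $s_n=0$. ∎

*Proof of Lemma 2.* The upper bounds in (a) and (b) follow from Lemma 1. The inequality $\Psi_q\ge\sqrt n$ then proves (b). For the other lower bounds, a weighted geometric mean gives
$$\max\{m^{-1/2},(mx)^q\}\ge x^\theta\qquad(m,x>0). \tag{10}$$

In (a), put $M=n/N$. A block of $m>2M$ rounds spans rescaled time at least $m\epsilon T/(2n)$. By (10),
$$w_i\ge\min\Big\{(2M)^{-1/2},\ \max\big(n^{-1/2},(\epsilon T/(2n))^\theta\big)\Big\},$$
and summing over $i$ proves (a).

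In (c), a block of $m\ge2$ rounds ending at $i$ spans at least $mi^{-a}/2$. So $w_i\ge c\max(i^{-1/2},i^{-a\theta})$. The choice $m=\lceil i^{\min(2a\theta,1)}/2\rceil$ gives a matching upper bound. Summing over $i$ proves (c). ∎

## C Proof of Theorem 4

**Part (I).** Put $S=\epsilon T$. In (3), level $k$ contributes at most $n\Delta_k$. It also contributes at most $1/\Delta_k$ for each critical interval that meets $[0,S]$. By Lemma 10(b), its expected contribution is
$$\lesssim\min\big(n\Delta_k,\ \Delta_k^{-1}+S\Delta_k^{-2}\big)\le\sqrt n+n^{2/3}S^{1/3}.$$
Sum over $k\le K$, and use Lemma 6 for the complement of $\mathcal E$.

**Part (II).** For the squared exponential kernel, use equal times, Theorem 3(III) and Lemma 2(a). Now let the kernel be Matérn. Put
$$S=\epsilon T,\qquad\Delta=(S/n)^{1/3}\le1,\qquad m=\lfloor\Delta^{-2}\rfloor,\qquad u_j=j\Delta^2 .$$
Fix disjoint closed balls $B_+,B_-\subset\mathcal D$. Fix a smooth unit vector $\psi\in\mathcal H$ with $|\psi|\le c_1$ and $\psi=\pm c_1$ on $B_\pm$, for some $c_1>0$.

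For $0\le j<\lfloor S/\Delta^2\rfloor$, let $E_j$ be the event that $\mathcal N_{u_j}(\Delta)$ meets both balls. For each of the first $\lfloor n/m\rfloor$ indices $j$ at which $E_j$ occurs, the clock ends a burst of $m$ evaluations at rescaled time $u_{j+1}$. All remaining evaluations end at $S$. This clock is non-anticipating.

*Near-ties have probability at least $c\Delta$.* Write $f_{u_j}=F+Z\psi$. Let $\psi_0$ be smooth, with values in $[0,1]$, zero outside the two balls, and equal to one somewhere in each. By (F2), with a fixed positive probability, $F$ satisfies
$$\|F+\zeta\psi-\psi_0\|_\infty\le1/10\quad\text{for some }|\zeta|\le C.$$
A shift of $\zeta$ by at most $1/(10c_1)$, to a value $\zeta'$, makes the maxima over the two balls equal. These maxima are at least $0.9$, while the function is at most $0.2$ elsewhere. So $E_j$ occurs whenever $|Z-\zeta'|\le\Delta/(2c_1)$. Hence $\Pr(E_j)\ge c\Delta$.

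*There are many bursts.* On $E_j$, the maxima over the two balls differ by at most $\Delta$. For $j'<j$, the Markov property gives
$$f_{u_j}=\rho f_{u_{j'}}+\sqrt{1-\rho^2}\,(F+Z\psi),\qquad\rho=e^{-\lambda(u_j-u_{j'})},$$
with $(F,Z)$ independent of the path up to $u_{j'}$. The difference of the two maxima is affine in $Z$, with slope $2c_1\sqrt{1-\rho^2}$. Therefore
$$\Pr(E_j\mid E_{j'})\le C\big(\Delta+(j-j')^{-1/2}\big).$$

Let $X=\sum_j1_{E_j}$. Since $S\ge1$, we obtain $\mathbb EX\ge cS/\Delta$ and $\mathbb EX^2\le C(S/\Delta)\,\mathbb EX$. By the Paley–Zygmund inequality, $X\ge cS/\Delta$ with probability at least $c$. Also $\lfloor n/m\rfloor\ge S/(2\Delta)$. So the expected number of bursts is at least $cS/\Delta$.

*Each burst costs at least $c/\Delta$.* Consider a burst at time $u_{j+1}$. Condition on the path up to $u_j$, the earlier observations and the algorithm's seed. These determine that the burst occurs. Write
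$$f_{u_{j+1}}=\rho f_{u_j}+\eta(F+Z\psi),\qquad\eta\asymp\Delta .$$

Let $y\in\mathcal N_{u_j}(\Delta)$ lie in the ball where $\psi$ has the sign of $Z$. If $Z\psi(x)\le0$, then
$$f_{u_{j+1}}(y)-f_{u_{j+1}}(x)\ge-\Delta-2\eta\|F\|_\infty+\eta c_1|Z| .$$
For suitable constants $C_2,C_3$, this is at least $\Delta$ on the event $\{\|F\|_\infty\le C_2,\ C_3\le|Z|\le2C_3\}$. That event has probability at least $c$.

On this event, condition also on $F$ and $|Z|$. The sign of $Z$ is uniform. The laws of the burst observations under the two signs have Kullback–Leibler divergence at most $Cm\Delta^2\le C$. The Bretagnolle–Huber inequality [18] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence each query in the burst has $Z\psi(x_i)\le0$ with probability at least $c$.

The burst therefore costs at least $cm\Delta\ge c/\Delta$ in expectation. In total,
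$$\mathbb ER_n\ge cS/\Delta^2=c\,n^{2/3}S^{1/3}.$$

**Part (III).** Let $\bar N_J$ be the counts of the fixed sequence $\bar s_i=i\epsilon t$, for $i\le\lceil\kappa n\rceil$. Each interval $(s_i,s_{i+1}]$ contains a point of this sequence, so $N_J\le\bar N_J+1$.

Put $S=\kappa n\epsilon t$. Each term of (3) is at most
$$\min(\Delta_k\bar N_J,1/\Delta_k)+\Delta_k\,1\{J\cap[0,S]\ne\emptyset\}.$$
By Lemma 10 and Lemma 1,
$$\mathbb ER_n\lesssim\sqrt{\kappa n}+\kappa n(\epsilon t)^\theta+1+S .$$
The claim follows because $\epsilon t\le(\epsilon t)^\theta$.

**Part (IV).** Here $s_n\le n$, so we may take $\mathbb T=[0,n+1)$. We show that $s_n\lesssim1+n\epsilon t$ with high probability.

Take $c_0,p_0$ from (F2) for the ball $B$, and put $\eta=(c_0/(2L))^2$. We may assume $\eta\ge e^{-2\ell}$, since otherwise $n$ is bounded by a constant. Let $a_j=j\lceil C\ell\rceil$. Then
$$f_{a_j}=\rho f_{a_{j-1}}+\sqrt{1-\rho^2}\,F_j,$$
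where the $F_j$ are independent copies of $f_0$. For large $C$ we have $\rho L\le c_0/4$ and $\sqrt{1-\rho^2}\ge5/6$.

Call $j$ *favorable* if every point outside $B$ has gap greater than $3c_0$ for $F_j$. This has probability at least $p_0$. Except with probability $e^{-2\ell}$, every run of $\lceil C\ell\rceil$ consecutive indices $j\le n$ contains a favorable one. We work on the intersection of this event with $\mathcal E$.

Let $j$ be favorable, with $a_j\le n$. By (E1), points outside $B$ have gap greater than $2c_0$ at time $a_j$, and greater than $c_0$ throughout $[a_j,a_j+\eta]$.

A round that ends in this interval with $x_i\notin B$ is therefore charged, in the proof of Lemma 8, to a level with $\Delta_k>c_0/\Lambda$. Such a level has at most $4^k\lesssim1$ tests per unit interval, and each is charged $\lesssim4^k$ rounds. So there are $\lesssim1$ such rounds.

Suppose the clock passes $a_j+\eta$. The rounds that end in $[a_j,a_j+\eta]$, together with the next round, last at least $\eta$ in rescaled time. By the assumed bound on $\epsilon t_i$, the rounds outside $B$ and this extra round last at most $\eta/2$. The rounds in $B$ that end in the interval therefore last at least $\eta/2$.

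All rounds in $B$ together last at most $n\epsilon t$. So the clock passes at most $2n\epsilon t/\eta$ favorable intervals. Hence $s_n\le S$ for a deterministic $S\lesssim1+n\epsilon t$.

The argument of Part (I) applies with this $S$, and Lemma 6 handles the exceptional event. We obtain
$$\mathbb ER_n\lesssim\sqrt n+n^{2/3}(1+n\epsilon t)^{1/3}\lesssim n^{2/3}+n(\epsilon t)^{1/3}.\qquad∎$$
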